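# Anytime Plug-and-Play Control Below the Braking Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed MPC can keep mobile agents collision-free while they enter and leave each other's communication range. Existing guarantees confine each agent's backup maneuver to a region that fits inside this range, so the range must grow quadratically with the speed $V$. This work shows that the confinement is unnecessary. We extend the anytime plug-and-play theorem of Bodmer, Saccani, Zeilinger and Carron to time-varying terminal sets and remove its safety envelopes. For acceleration-limited agents, we build such terminal sets from an arithmetic lattice of orbits. A range of order $V^{4/3}$ in the plane, or $V^{10/7}$ in space, then ensures continuous-time collision avoidance for any number of agents, and leaves agents without neighbors unrestricted. Using the three-dimensional Kakeya theorem, we prove that the planar exponent $4/3$ is optimal among all schemes that hold collision-free backup plans.

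## I. Introduction

Teams of fast vehicles have to coordinate over links of limited reach. Their neighbors change as they move, and no vehicle can refuse a new one. A controller for this *anytime plug-and-play* setting must therefore commit to plans that are compatible with those of agents it has never heard from.

Bodmer et al. [1, Theorem 1] achieve this with a non-iterative distributed model predictive control (MPC) scheme. Cells separate the current neighbors. Safety envelopes and a terminal equilibrium keep each plan within half the communication range. With speed bound $V$ and acceleration bound $a$, the range must then cover two braking distances,
$$L:=V^2/a .$$
We show that the same guarantees hold with a range that is a vanishing fraction of $L$.

*Contributions.* There are three results.

1. For general nonlinear agents, we prove recursive feasibility and safety with the terminal equilibria replaced by a *timetable*, a family of trajectories that remain separated once they are separated (Theorem 1). This contains the theorem of [1] and supplies time-varying terminal sets, which are left open in [1, Remark 3].
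2. For acceleration-limited agents of diameter $\epsilon$, we construct timetables that need range $O(\epsilon^{1/3}L^{2/3})$ in the plane and $O(\epsilon^{2/7}L^{5/7})$ in space (Theorem 2).
3. We show that every planar backup-based scheme needs range at least $\epsilon(L/\epsilon)^{2/3-o(1)}$ (Theorem 3).

*Related works.* Besides [1] and its precursor [2], the closest results are the communication-free contingency MPC of Studt and Schildbach [3] and the asynchronous planner R3R [4]. They require a range of twice and three times the radius of the backup region, respectively, and so share the quadratic growth.

Several of our ingredients are known. Loiter circles serve as terminal sets in [5]. The cells are buffered Voronoi cells [6], used stage by stage as in [1]. Constraints on all tails of a plan appear in [3] and [7]. Preset conflict-free moving slots are the basis of rhythmic traffic control [8], where vehicles follow given lanes. What is new here is a slot system that can be reached quickly from every position and velocity, together with a matching lower bound on the exponent. The construction uses classical lattice reduction [9], and the lower bound uses the Kakeya estimate of Wang and Zahl [10].

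*Notation.* We write $|\cdot|$ for the Euclidean norm, $\mathcal B_\epsilon$ for the open ball of radius $\epsilon$ about the origin, and $\ominus$ for the Pontryagin difference. The sampling period is $T_s$ and the horizon is $N\ge1$. The times $t\in\mathbb N$ and $\tau$ are measured in sampling periods, and $\theta$ is physical time. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$.

## II. Problem Description

### A. System setup

Finitely many agents are active at each time. Agent $i$ obeys
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i, \tag{1}$$
and has position $p_i=C_ix_i\in\mathbb R^d$.

Collisions are monitored on a time set $\mathbb T$, which is either $\mathbb N$, as in [1], or $[0,\infty)$. In the second case, the position between samples is a known function of the last state, the last input and the elapsed time. Throughout, $\tau$ ranges over $\mathbb T$.

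A *plan at time $t$* is a solution of (1) on $\{t,t+1,\dots\}$. Two plans are *separated at $\tau$* if their positions at $\tau$ are at least $\epsilon$ apart.

### B. Communication

Let $\bar{\mathcal R}\supseteq\mathcal B_{\epsilon/2}$ be closed, convex and centrally symmetric. Following [1], the neighbors of agent $i$ and the awareness set are
$$\mathcal N_i(t)=\{j\ne i:(p_i(t)+\bar{\mathcal R})\cap(p_j(t)+\bar{\mathcal R})\neq\emptyset\},\qquad \mathcal A=\bar{\mathcal R}\ominus\mathcal B_{\epsilon/2}.$$
We speak of *range $r$* when $\bar{\mathcal R}$ is the closed ball of radius $r/2$. Neighbors are then the agents within distance $r$, and $\mathcal A$ is the closed ball of radius $(r-\epsilon)/2$. All agents share the time index and the coordinate frame.

### C. Problem formulation

**Problem 1.** Design local controllers that run in parallel, use one exchange with the current neighbors per step, and ensure (1) and pairwise separation on $\mathbb T$. An agent without neighbors should retain its full freedom of motion, and the range needed for this should be as small as possible.

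## III. Anytime Plug-and-Play MPC with Timetables

In [1], the awareness set separates non-neighbors for the entire future. We use it for $N$ steps only, after which the terminal set takes over.

### A. Contract ingredients

#### 1) Timetables

**Definition 1.** A *timetable* assigns to each agent a set of plans at time $0$, called its *slots*, with the following property. If slots of two distinct agents are separated at some $t\in\mathbb N$, they are separated at every $\tau\ge t$.

Slots are neither allocated nor reserved, and all agents may have the same set of slots.

**Definition 2.** A plan of agent $i$ at time $t$, with positions $p(\cdot)$, is *admissible* if it coincides with a slot of agent $i$ from time $t+N$ on, and
$$p(\tau)-p(\ell)\in\mathcal A\quad\text{for all integers }\ell\ge t\text{ and all }\tau\in[\ell,\ell+N]. \tag{2}$$

Condition (2) involves only windows of length $N$, so a plan may travel far outside the awareness set. In contrast, the safety envelopes of [1] require $p(t+k+1)-p(t+k)\in\alpha_k\mathcal A$ for $0\le k<N$, with nonincreasing $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$.

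**Proposition 1.** *Let $\mathbb T=\mathbb N$. The constant plans form a timetable. Every plan that satisfies the safety envelopes and is constant from $t+N$ on is admissible for this timetable.*

**Proposition 2.** *Consider admissible plans of two agents at time $t$, starting from their current states. If the plans are separated on $[t,t+N]$, or if the agents are not neighbors at time $t$, then the plans are separated at every $\tau\geq t$.*

Both are proved in Appendix A.

#### 2) Cells

At time $t$, each agent holds a *candidate* plan with positions $\hat p_i(\cdot)$. If the agent was active at $t-1$, the candidate is the tail of the plan it chose then.

**Definition 3.** Sets $\mathcal P_i(\tau)\subseteq\mathbb R^d$, $\tau\in[t,t+N]$, are *valid cells* if $\hat p_i(\tau)\in\mathcal P_i(\tau)$, and the distance between $\mathcal P_i(\tau)$ and $\mathcal P_j(\tau)$ is at least $\epsilon$ whenever $j\in\mathcal N_i(t)$.

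The requirement that cells contain the candidates is also used in the proof in [1].

Suppose that the candidates of neighbors are separated on $[t,t+N]$. Write $\hat p_j(\tau)-\hat p_i(\tau)=D_{ij}e_{ij}$ with $|e_{ij}|=1$ and $D_{ij}\ge\epsilon$, and set
$$\mathcal P_i(\tau)=\Big\{y:\ e_{ij}^\top(y-\hat p_i(\tau))\le\tfrac12(D_{ij}-\epsilon)\ \ \forall j\in\mathcal N_i(t)\Big\}. \tag{3}$$
These cells are valid. They contain the candidates, and any $y\in\mathcal P_i(\tau)$ and $y'\in\mathcal P_j(\tau)$ satisfy $e_{ij}^\top(y'-y)\ge D_{ij}-(D_{ij}-\epsilon)=\epsilon$.

### B. Local formulation and theoretical analysis

Agent $i$ optimizes over $N$ inputs and a terminal slot:
$$
\begin{aligned}
\min\quad&\sum_{k=0}^{N-1}J_i(x(t+k),u(t+k))\\
\text{subject to}\quad&(x,u)\text{ is an admissible plan at time }t,\\
&x(t)=x_i(t),\\
&p(\tau)\in\mathcal P_i(\tau)\quad\forall\tau\in[t,t+N].
\end{aligned}\tag{4}
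$$

**Assumption 1.** An agent that becomes active at time $t\ge0$ brings an admissible candidate that starts from its state and is separated on $[t,t+N]$ from the candidates of its neighbors.

At $t=0$, this follows from the initial feasibility assumed in [1]. At later times it concerns only newly activated agents. Nothing is required when agents move into range, move out of range or are removed.

**Theorem 1.** *Fix any timetable and let Assumption 1 hold. At every time, the cells (3) are valid, and (4) is feasible for any valid cells. Whichever feasible solutions the agents select, the closed loop satisfies the state and input constraints and is collision-free on $\mathbb T$, under all changes of the neighbor sets.*

*Proof.* We prove the following statement by induction.

(H$_t$) Every candidate at time $t$ is admissible and starts from the agent's state, and the candidates of neighbors are separated on $[t,t+N]$.

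Assumption 1 gives (H$_0$). Suppose that (H$_t$) holds.

*Feasibility.* The cells (3) are valid, as shown above. For any valid cells, the candidate satisfies all constraints of (4).

*Separation.* Let each agent select a feasible plan. The plans of neighbors lie in valid cells and are therefore separated on $[t,t+N]$. By Proposition 2, the plans of all pairs, neighbors or not, are separated at every $\tau\ge t$.

*Shift.* By Definition 2, the tail of an admissible plan at $t$ is admissible at $t+1$. It starts from $x_i(t+1)$, and the tails are pairwise separated. Pairs that involve a newly activated agent are covered by Assumption 1. Hence (H$_{t+1}$) holds.

On $[t,t+1]$ each agent follows its selected plan, which gives constraint satisfaction and collision avoidance. ∎

**Remark 1.** The proof is unchanged if admissibility includes a further constraint that tails inherit. By Proposition 1, taking constant slots and adding the safety envelopes recovers [1, Theorem 1]. Omitting the envelopes can only enlarge the feasible set.

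### C. Algorithm

At each time step, agent $i$ does the following.

1. Exchange candidate positions on $[t,t+N]$ with the current neighbors.
2. Form the cells (3).
3. Select a feasible solution of (4), keeping the candidate if no better one is found.
4. Apply the first input and store the tail as the next candidate.

## IV. Application to Acceleration-Limited Agents

Let $d\in\{2,3\}$ and $\mathbb T=[0,\infty)$. Each agent has state $(p,v)$ and, for $\sigma\in[0,1]$,
$$p(t+\sigma)=p(t)+\sigma T_sv(t)+\tfrac12\sigma^2T_s^2u(t),\qquad v(t+1)=v(t)+T_su(t), \tag{5}$$
with $|v|\le V$ and $|u|\le a$. By convexity, the speed bound also holds between samples.

We need slots that never collide, yet are so plentiful that one can be reached much sooner than a standstill.

### A. Timetable design

Define
$$\omega=\frac aV,\qquad \nu=\frac{\omega T_s}{2},\qquad \zeta=\frac{1+\mathrm i\nu}{1-\mathrm i\nu},\qquad \xi=\frac{aT_s^2}{4},\qquad s=\sqrt{4\epsilon L+(\epsilon+\xi)^2}.$$
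For $(c,\rho)\in\mathbb C^2$, the *orbit* $(c,\rho)$ is
$$p(t)=c+\rho\zeta^t,\qquad v(t)=\mathrm i\omega\rho\zeta^t,\qquad u(t)=(\zeta-1)v(t)/T_s. \tag{6}$$
It solves (5) because $\zeta-1=\mathrm i\nu(1+\zeta)$. Since $|\zeta|=1$ and $|\zeta-1|\le2\nu$, it satisfies both bounds whenever $|\rho|\le L$.

All orbits turn at the same rate. The relative position of two orbits therefore moves, at the samples, on a circle with center $\Delta c$ and radius $|\Delta\rho|$. This circle avoids the origin when the form
$$Q(c,\rho)=|c|^2-|\rho|^2$$
is nonzero on $(\Delta c,\Delta\rho)$.

Let $\mathcal O=\mathbb Z+\mathbb Ze^{\mathrm i\pi/3}$ be the Eisenstein integers, and put
$$\Lambda=\{(s\alpha,\sqrt2\,s\beta):\alpha,\beta\in\mathcal O\}.$$
The integer $|k+le^{\mathrm i\pi/3}|^2=k^2+kl+l^2$ is even only if $k$ and $l$ are both even. Hence $2$ occurs to an even power in every nonzero $|\alpha|^2$, and $|\alpha|^2=2|\beta|^2$ forces $\alpha=\beta=0$. Since $Q/s^2$ is an integer on $\Lambda$,
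$$|Q(z)|\ge s^2\qquad\forall z\in\Lambda\setminus\{0\}. \tag{7}$$

**Proposition 3.** *Any two distinct orbits $(c,\rho)\in\Lambda$ with $|\rho|\le L$ are separated at all real times $\tau\ge0$.*

See Appendix B for the proof. We now define the slots, which are the same for all agents.

*Plane.* The slots are the orbits in Proposition 3. Two slots are either identical or always separated, so they form a timetable.

*Space.* Fix an integer $q\ge1$. Divide $[-V,V]$ into $q^4$ equal intervals, and assign their midpoints bijectively to the $q^4$ cosets of $q\Lambda$ in $\Lambda$. A slot consists of a horizontal orbit $(c,\rho)\in\Lambda$, an arbitrary initial altitude, and the constant climb rate $\chi$ assigned to the coset of $(c,\rho)$, subject to $\omega^2|\rho|^2+\chi^2\le V^2$. Slots with different horizontal orbits are always separated. Slots with the same horizontal orbit keep a constant distance. This is again a timetable.

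Inequality (7) also makes the slots easy to reach. It prevents $\Lambda$ from having large holes, even in the strongly distorted norm that measures control effort over a short time.

**Lemma 1.** *Let $F:\mathbb C^2\to\mathbb C^2$ be complex-linear with $\kappa=|\det F|>0$. Suppose that $|Q(Fw)|\le\mu\kappa|w|^2$ for all $w$, where $\mu\ge1$. Then for every $z\in\mathbb C^2$ there is $w$ with*
$$z+Fw\in\Lambda,\qquad |w|^2\le\mu s^2/\kappa .$$

This is an explicit case of the classical compactness principle for anisotropic forms. The proof, in Appendix C, is valid for every $s>0$.

### B. Required range

**Theorem 2.** *Let $m\ge1$ be an integer such that $\lambda:=amT_s/V\le1$ and*
$$
\begin{aligned}
(4+10\lambda)\,s^2&\le L^2\lambda^3&&\text{if }d=2,\\
(8+20\lambda)\,q^2s^2&\le L^2\lambda^3,\quad q=\lceil(2/\lambda)^{1/4}\rceil,&&\text{if }d=3.
\end{aligned}\tag{8}
$$
*Use the timetable above with*
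$$N=2m+1,\qquad r\ge\epsilon+2VNT_s. \tag{9}$$
*Then, in addition to the guarantees of Theorem 1, the following hold for any number of agents.*

*(i) At every time and from every state with $|v|\le V$, every input $u$ with $|u|\le a$ and $|v+T_su|\le V$ begins an admissible plan. In particular, an agent activated without neighbors can always meet Assumption 1.*

*(ii) With the cells (3), every such input begins a feasible solution of (4), provided the agent's candidate stays at least $\epsilon+2a(NT_s)^2$ away from each neighbor's candidate on $[t,t+N]$. An agent without neighbors is thus unrestricted.*

*(iii) For fixed $a,\epsilon,T_s$ and $V\to\infty$, these conditions can be met with*
$$r=(2^{10/3}+o(1))\,\epsilon^{1/3}L^{2/3}\quad(d=2),\qquad r=O(\epsilon^{2/7}L^{5/7})\quad(d=3).$$

*Proof.* An agent travels at most $VNT_s\le(r-\epsilon)/2$ in $N$ steps, so every plan satisfies (2). For (i), it therefore suffices to reach a slot in exactly $2m$ steps from an arbitrary state $(p,v)$ with $|v|\le V$, at an arbitrary time $t$.

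*Reaching a slot in the plane.* Let $h=mT_s$, so that $\lambda=\omega h$. With $v$ denoting the initial velocity, apply the input $-\frac\omega2v+w_1$ for $m$ steps and then $-\frac\omega2v+w_2$ for $m$ steps. Compared with $w=0$, the final position and velocity change by
$$\tilde p=\tfrac12h^2(3w_1+w_2),\qquad \tilde v=h(w_1+w_2).$$
This linear map has determinant $h^3$. By (6), a state $(p_f,v_f)$ at time $t+2m$ lies on the orbit
$$(c,\rho)=\Big(p_f-\frac{v_f}{\mathrm i\omega},\ \zeta^{-(t+2m)}\frac{v_f}{\mathrm i\omega}\Big).$$
The final orbit is thus $z+Fw$, where $z$ does not depend on $w$ and $F$ is complex-linear with $\kappa=h^3/\omega$. Moreover,
$$Q(Fw)=|\tilde p|^2+\frac2\omega\operatorname{Im}\big(\tilde p\,\overline{\tilde v}\big)=\frac{h^4}4|3w_1+w_2|^2+2\kappa\operatorname{Im}(w_1\overline{w_2}).$$
The first term is at most $\frac52h^4|w|^2=\frac52\lambda\kappa|w|^2$. The second has modulus at most $\kappa|w|^2$. Lemma 1 with $\mu=1+\frac52\lambda$ yields $w$ with $z+Fw\in\Lambda$ and, using $\omega^2=a/L$ and (8),
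$$|w|^2\le\frac{\mu s^2\omega}{h^3}=\frac{\mu a^2s^2}{L^2\lambda^3}\le\frac{a^2}4. \tag{10}$$

*Constraints.* Each input has norm at most $\omega V/2+a/2=a$. After an elapsed time $\theta\le2h$ we have $\omega\theta/2\le\lambda\le1$, so the speed is at most
$$(1-\omega\theta/2)V+a\theta/2=V.$$
In particular $|\rho|\le L$, and the final orbit is a slot.

*Reaching a slot in space.* Apply the vertical input $-\frac\omega2v_z+w_3$ for all $2m$ steps. The final climb rate is $(1-\lambda)v_z+2hw_3$. It equals one of the midpoints $\chi$ for some
$$|w_3|\le\frac{V}{2hq^4}=\frac a{2\lambda q^4}\le\frac a4.$$
Let $z_0+q\Lambda$ be the coset assigned to $\chi$. Horizontally, apply Lemma 1 to $z-z_0$ with $qs$ in place of $s$. As in (10), condition (8) gives $|w_1|^2+|w_2|^2\le a^2/8$. The total correction therefore has norm below $a/2$, and the previous paragraph applies unchanged. The final speed is at most $V$, so a slot is reached. This proves (i).

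*Cells.* Two plans from the same state differ in acceleration by at most $2a$, and hence in position by at most $a(NT_s)^2$ on $[t,t+N]$. Under the hypothesis of (ii), the cell (3) contains the closed ball of this radius about $\hat p_i(\tau)$. Every admissible plan from the current state is then feasible, and (ii) follows from (i).

*Asymptotics.* We have $s^2=(4+o(1))\epsilon L$, and the possible values of $\lambda$ are spaced $aT_s/V=O(L^{-1/2})$ apart. For $d=2$, the smallest value satisfying (8) is therefore $\lambda=(1+o(1))(16\epsilon/L)^{1/3}$. For $d=3$ we have $q^2=O(\lambda^{-1/2})$, so (8) holds for some $\lambda=O((\epsilon/L)^{2/7})$. The bound in (9) equals $\epsilon+4L\lambda+2VT_s$, which gives (iii). ∎

As an example, take $d=2$, $\epsilon=1$ m, $a=1$ m/s², $V=200$ m/s and $T_s=0.1$ s. Then $m=160$ satisfies (8), giving $N=321$ and $r=12.85$ km. Stopping inside the awareness set needs $N\ge2000$ and $r\ge40$ km.

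**Remark 2.** Known obstacles can be included through a position constraint $p(t)\in\mathcal W$. Deleting the slots that violate it leaves a timetable. For $d=2$, statements (i) and (ii) remain true wherever $\mathcal W$ contains the closed disc of radius $VNT_s+2L$ about the agent, because the constructed plan stays in that disc at all samples.

## V. Limits on the Communication Range

We now bound the range of every scheme that certifies safety through backup plans, whether or not it uses cells, timetables or MPC.

**Definition 4.** A *backup rule of range $r$* assigns to every agent $i\in\mathbb N$ and every state $(p,v)$ with $|v|\le V$ a curve $\gamma_{i,p,v}:[0,\infty)\to\mathbb R^d$. The curve starts at $p$ with velocity $v$, and its derivative is $a$-Lipschitz. For $i\ne j$ and $|p-p'|>r$, we require
$$|\gamma_{i,p,v}(\theta)-\gamma_{j,p',v'}(\theta)|\ge\epsilon\qquad\forall\theta\ge0 .$$

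Consider any scheme that lets agents without neighbors start from arbitrary states, and in which the agents hold mutually collision-free plans. An agent without neighbors at time $0$ has received no information, so its plan depends only on its identity and its state. These plans form a backup rule. In particular, Theorem 2(i) and Proposition 2 give a backup rule with the range (9).

The first bound explains why a discrete structure such as $\Lambda$ is needed.

**Proposition 4.** *If $\gamma_{i,p,v}(V/a)$ is continuous in $p$ for all $i$ and $v$, then $r\ge L+\epsilon$. This covers every translation-invariant backup rule.*

The proof is in Appendix D. For arbitrary rules we use the following result, in which a $\delta$-tube is the $\delta$-neighborhood of a unit segment.

**Kakeya estimate** (Wang and Zahl [10, Theorem 1.2], with full shadings). *For every $\eta>0$ and all sufficiently small $\delta$, the following holds. If a set of $\delta$-tubes in the unit ball of $\mathbb R^3$ has $\delta$-separated directions, then the volume of its union is at least $\delta^\eta$ times the sum of the volumes of the tubes.*

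Appendix E converts this into the form we need.

**Lemma 2.** *For every $\eta>0$ there is $c_\eta>0$ such that the following holds for all large $n$. Let $n^2$ pairs $(y_k,w_k)\in\mathbb C^2$ satisfy $|y_k|\le1$, $|w_k|\le5$ and $|w_k-w_l|\ge1/n$ for $k\ne l$. Then the set*
$$E=\big\{(y,\sigma)\in\mathbb C\times[0,1]:\ |y-y_k-\sigma w_k|<\tfrac1{4n}\text{ for some }k\big\}$$
*has volume at least $c_\eta n^{-\eta}$.*

**Theorem 3.** *Let $d=2$ and $0<\eta<1$. If $L/\epsilon$ exceeds a constant depending only on $\eta$, then every backup rule has*
$$r\ge\epsilon\,(L/\epsilon)^{2/3-\eta}.$$
*Hence, for fixed $a$ and $\epsilon$, the optimal range is $V^{4/3+o(1)}$, and Theorem 2 attains this exponent.*

*Proof.* We aim many agents at one region from mutually distant places. By Lemma 2, the possible backups of each agent fill a substantial part of that region in space-time. These parts must be disjoint, which is impossible.

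*Parameters.* Choose units with $a=\epsilon=1$, so that $L=V^2$. Put
$$n=\lfloor(V/16)^{2/(3+2\eta)}\rfloor,\qquad K=\lceil n^\eta\rceil,\qquad T=\sqrt n .$$
For large $V$ we have $10K\le n$ and $8Kn^{3/2}\le V$. Since $2/(3+2\eta)>2/3-\eta$, it suffices to prove $r\ge n^2$. Suppose that $r<n^2$.

*Initial states.* Let $G_l=\{0,\dots,l-1\}+\mathrm i\{0,\dots,l-1\}$. Label $K^2$ agents by $\alpha\in G_K$. For $\beta\in G_K$ and $k\in G_n$, let $\gamma_{\alpha\beta k}$ be the backup of agent $\alpha$ from the state
$$v=T(5n\alpha+3k),\qquad p=10n\beta-Tv .$$
These states are allowed, because $|v|\le5\sqrt2\,Kn^{3/2}\le V$.

If $\alpha\ne\alpha'$, then in some coordinate the initial positions differ by at least $5n^2-3n^2-10nK\ge n^2>r$. Curves with different $\alpha$ are therefore at distance at least $1$ at all times.

*Linearization.* Fix $\alpha$ and $\beta$. The acceleration bound gives
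$$\gamma_{\alpha\beta k}(T)=n(10\beta+y_k),\qquad \dot\gamma_{\alpha\beta k}(T)=Tn(5\alpha+w_k),$$
with $|y_k|\le\frac12$ and $|w_k-3k/n|\le1/n$. Thus $|w_k|\le3\sqrt2$, and $|w_k-w_l|\ge1/n$ for $k\neq l$. For $\sigma\in[0,1]$, Taylor's formula yields
$$\big|\gamma_{\alpha\beta k}(T+\sigma/T)-n(10\beta+5\sigma\alpha+y_k+\sigma w_k)\big|\le\frac1{2n}\le\frac14. \tag{11}$$
Let $E_{\alpha\beta}$ be the image of the corresponding set $E$ of Lemma 2 under the volume-preserving map $(y,\sigma)\mapsto(y+10\beta+5\sigma\alpha,\sigma)$. Every $(y,\sigma)\in E_{\alpha\beta}$ satisfies
$$|y-10\beta-5\sigma\alpha|<\tfrac12+3\sqrt2+\tfrac1{4n}<5 \tag{12}$$
and, by (11),
$$|ny-\gamma_{\alpha\beta k}(T+\sigma/T)|<\tfrac12\quad\text{for some }k. \tag{13}$$

*Packing.* Sets with the same $\alpha$ and different $\beta$ are disjoint by (12). Sets with different $\alpha$ are disjoint by (13), since a common point would put two curves at distance less than $1$ at the same time.

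By (12), all $K^4$ sets lie in the cylinder $\{|y|\le22K\}\times[0,1]$. Hence
$$K^4c_\eta n^{-\eta}\le484\pi K^2 .$$
Since $K\ge n^\eta$, this gives $c_\eta n^\eta\le484\pi$, which fails for large $V$. ∎

## VI. Discussion and Limitations

Table I compares the ranges needed for the agents (5) to operate at speed $V$. The first three rows follow because such an agent is displaced by at least $L/2$ after time $V/a$, whatever its input.

**Table I.** Required range, to leading order as $V\to\infty$.

| Approach | Backup | Range |
|---|---|---|
| Contract-based MPC [1] | Stop inside the awareness set | $\ge L$ |
| Contingency MPC [3] | Stop inside a safe set | $\ge L$ |
| R3R [4] | Remain within a planning radius | $\ge 3L/2$ |
| Proposition 4 | Any rule continuous in position | $\ge L$ |
| **Theorem 2**, $d=3$ | Lattice helix | $O(\epsilon^{2/7}L^{5/7})$ |
| **Theorem 2**, $d=2$ | Lattice orbit | $2^{10/3}\epsilon^{1/3}L^{2/3}$ |
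| **Theorem 3**, $d=2$ | Any rule | $\ge\epsilon(L/\epsilon)^{2/3-o(1)}$ |

The table compares range only. The scheme in [3] needs no messages, and the one in [4] needs no synchronized updates. Ours uses the same single exchange as [1], and relies on a clock and a frame shared by all agents.

The gain is asymptotic. For small $T_s$, the planar range in (9) drops below $L$ once $L/\epsilon$ exceeds about $1700$. For slower agents or tight workspaces, Theorem 1 should be used with constant slots.

As in [1], the model is exact and arrival at a target is not claimed. In dense traffic an agent may have to follow its slot. The slot is also a discrete decision variable, although safety never requires (4) to be solved to optimality.

Finally, Theorem 3 does not cover purely reactive controllers that hold no safe backup, or schemes that restrict isolated agents to lanes.

## VII. Conclusion

Anytime plug-and-play safety does not require agents to be able to stop within communication range. Timetables preserve recursive feasibility and collision avoidance for nonlinear agents. For acceleration-limited agents in the plane, they lower the required range from order $V^2$ to order $V^{4/3}$, and no backup-based scheme achieves a smaller exponent. In space they give the exponent $10/7$, whose optimality remains open.

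## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* Constant plans keep a constant distance, so they form a timetable. For a plan as in the statement, $p(\tau)-p(\ell)$ is a sum of some of the first $N$ increments, since all later increments vanish. The set $\mathcal A$ is convex and contains $0$, so this sum lies in $(\sum_k\alpha_k)\mathcal A\subseteq\mathcal A$. ∎

*Proposition 2.* Suppose that the agents are not neighbors. By (2) with $\ell=t$, each plan satisfies $p(\tau)+\mathcal B_{\epsilon/2}\subseteq p(t)+\bar{\mathcal R}$ on $[t,t+N]$. The right-hand sides for the two agents are disjoint, so the plans are separated on $[t,t+N]$.

In either case of the proposition, the two terminal slots are therefore separated at $t+N$. Definition 1 extends the separation to all later times. ∎

### B. Proof of Proposition 3

By (5) and (6), we have $p(t+\sigma)=c+\rho\zeta^tg(\sigma)$, where, with $\psi=2\nu^2/(1+\nu^2)$,
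$$g(\sigma)=1+2\mathrm i\nu\sigma+\mathrm i\nu(\zeta-1)\sigma^2=1-\psi\sigma^2+\mathrm i\nu(2\sigma-\psi\sigma^2).$$
Expanding gives
$$|g(\sigma)|^2=1+\frac{4\nu^4}{1+\nu^2}\,\sigma^2(1-\sigma)^2\in\big[1,\,1+\nu^4/4\big].$$

Let $(\Delta c,\Delta\rho)\in\Lambda\setminus\{0\}$ be the difference of the two orbits, so that $|\Delta\rho|\le2L$. Put $X=|\Delta c|$ and $Y=|g(\sigma)\Delta\rho|$. Since $\nu^2L=\xi$,
$$0\le Y^2-|\Delta\rho|^2\le\xi^2,\qquad Y\le2L+\xi .$$
If the orbits were not separated at $t+\sigma$, then $|X-Y|<\epsilon$, and
$$|Q(\Delta c,\Delta\rho)|\le|X^2-Y^2|+\xi^2<\epsilon(2Y+\epsilon)+\xi^2\le s^2 .$$
This contradicts (7). ∎

### C. Proof of Lemma 1

The ring $\mathcal O$ is a principal ideal domain, and every complex number is within distance $1/\sqrt3$ of it.

The lattice $\Gamma=(\sqrt\kappa/s)F^{-1}\Lambda$ is a free $\mathcal O$-module of rank two, and each of its bases has determinant of modulus $\sqrt2$. For $b\in\Gamma\setminus\{0\}$, inequality (7) gives
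$$s^2\le\frac{s^2}{\kappa}|Q(Fb)|\le\mu s^2|b|^2,$$
so $|b|^2\ge1/\mu$.

Let $b_1$ be a shortest nonzero vector of $\Gamma$, and put $y=|b_1|^2$. Its coordinates in any basis are coprime, since dividing by a common non-unit would shorten it. It therefore extends to a basis $b_1,b_2$. The component $b_2^*$ of $b_2$ orthogonal to $\mathbb Cb_1$ satisfies $|b_2^*|^2=2/y$. After subtracting an $\mathcal O$-multiple of $b_1$ from $b_2$, we get $y\le|b_2|^2\le y/3+2/y$. Hence $1/\mu\le y\le\sqrt3<2$.

Given any point of $\mathbb C^2$, subtract an $\mathcal O$-multiple of $b_2$ and then one of $b_1$, so that its coordinates along $b_2^*$ and $b_1$ have modulus at most $1/\sqrt3$. Its squared distance from $\Gamma$ is thus at most $(y+2/y)/3$. This function of $y$ is convex, so on $[1/\mu,2]$ it is at most
$$\max\{(1/\mu+2\mu)/3,\ 1\}\le\mu .$$
Choose $b\in\Gamma$ within distance $\sqrt\mu$ of $(\sqrt\kappa/s)F^{-1}z$, and set $w=(s/\sqrt\kappa)b-F^{-1}z$. ∎

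### D. Proof of Proposition 4

Fix a unit vector $e$ and two agents $i\neq j$. Write $\gamma_{i,p,Ve}(V/a)=p+Le+R(p)$, where $R$ is continuous and $|R|\le L/2$. By Brouwer's theorem, the map $p\mapsto-Le-R(p)$ has a fixed point in the closed ball of radius $L/2$ about $-Le$. For this $p$, the curve is at the origin at time $V/a$, and $e^\top p\le-L/2$.

In the same way, for any $0\le\epsilon'<\epsilon$ there is $p'$ with $\gamma_{j,p',-Ve}(V/a)=\epsilon'e$ and $e^\top p'\ge L/2+\epsilon'$. The two curves collide, so $r\ge|p-p'|\ge L+\epsilon'$. Let $\epsilon'\to\epsilon$. ∎

### E. Proof of Lemma 2

The direction of $(w,1)$ is a bi-Lipschitz function of $w$ on $|w|\le5$. The axes $\sigma\mapsto(y_k+\sigma w_k,\sigma)$ therefore have $\delta$-separated directions for $\delta=c/n$, with an absolute constant $0<c\le1/20$.

On each axis, take the segment of length $1/2$ centered at $\sigma=1/2$. Its $\delta/2$-neighborhood lies in $E$, because $(1+|w_k|)\delta/2<1/(4n)$. Dilating by $2$ gives $n^2$ $\delta$-tubes contained in $2E$, whose centers lie in a fixed bounded set.

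An absolute fraction $c'>0$ of these centers lie in one ball of radius $1/4$, and the corresponding tubes lie in the concentric unit ball. Each tube has volume at least $\pi\delta^2$, so the Kakeya estimate gives
$$8\operatorname{vol}(E)\ge\delta^\eta\,c'n^2\,\pi\delta^2=\pi c'c^{2+\eta}\,n^{-\eta}.\qquad∎$$

## References

[1] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[2] D. Saccani, L. Fagiano, M. N. Zeilinger, and A. Carron, "Model predictive control for multi-agent systems under limited communication and time-varying network topology," in *Proc. IEEE CDC*, 2023.

[3] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

[4] T. M. Vielmetti, D. R. Agrawal, and D. Panagou, "R3R: Decentralized multi-agent collision avoidance with infinite-horizon safety," arXiv:2510.06436, 2025.

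[5] T. Schouwenaars, J. How, and E. Feron, "Decentralized cooperative trajectory planning of multiple aircraft with hard safety guarantees," in *Proc. AIAA Guidance, Navigation, and Control Conf.*, 2004.

[6] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, no. 2, 2017.

[7] J. Park, I. Jang, and H. J. Kim, "Decentralized deadlock-free trajectory planning for quadrotor swarm in obstacle-rich environments," in *Proc. IEEE ICRA*, 2023.

[8] X. Chen, M. Li, X. Lin, Y. Yin, and F. He, "Rhythmic control of automated traffic, Part I: Concept and properties at isolated intersections," arXiv:2010.04322, 2020.

[9] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[10] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655, 2025.
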